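# One zero-sum game that traps every stable training method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether optimization techniques can remove limit cycling from min-max training, and gives a negative answer that does not depend on the form of the update. Specifically, for players with at least two variables each, we first construct a single smooth zero-sum game whose Hessian is arbitrarily close to convex-concave and whose only critical point is a strict global Nash equilibrium. Then, we prove that this game traps every stationary method, of any order, that is stable on an explicit family of convex-concave games. It also traps every algorithm with bounded interval regret, whatever its memory. From arbitrarily large balls of initial points, the iterates stay forever in a compact set without critical points. Finally, we show that randomized versions need nearly exponential time to escape, and that for the predictive centripetal acceleration algorithm (PCAA) the trap contains an exact uniform circular motion.

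## 1 Introduction

Generative adversarial networks (GANs) [5] are trained by letting a generator with parameters $\theta$ play against a discriminator with parameters $\phi$. The resulting problem is

$$\min_{\theta\in\mathbb R^m}\max_{\phi\in\mathbb R^n}V(\theta,\phi).$$

Gradient descent ascent (GDA) may circle forever on such a problem, and many corrections have been proposed. Daskalakis et al. [4] used optimistic gradient steps. Peng et al. [15] compared the cycles with uniform circular motion and added a centripetal acceleration. Li and Yang [13] computed this acceleration from a predictive step, and analyzed the resulting PCAA on bilinear games with rectangular matrices. Pethick et al. [16] escaped limit cycles under a weak Minty condition. The question that motivates [13], taken from Hsieh [9], is whether any such technique eliminates limit cycling in general.

Several negative results are known. Hsieh et al. [10] proved that schemes tracking the GDA flow inherit its spurious attractors, and examined second-order methods numerically. Letcher [11] obtained an impossibility theorem in general-sum games for algorithms that avoid strict maxima, together with a zero-sum example for a fixed list of algorithms. Levitt and Ortner [12] found cycling in two families of saddle search methods. Saari [17] showed that each iterative price mechanism using finite information fails on some economy.

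More recently, Milionis et al. [14] and Soleymani et al. [19] showed that an equilibrium set with nontrivial topology cannot be a stable global attractor. This leaves open convergence from almost every start. Bernasconi et al. [1] proved an exponential query lower bound, which necessarily concerns growing dimension. The following questions therefore remain.

*Q1: Can higher derivatives or memory give convergence from almost every start, at least in generic, nearly convex-concave games with a unique equilibrium? Q2: Can no-regret algorithms that use the entire history do so? Q3: Does noise help? Q4: Does centripetal acceleration at least remove uniform circular motion?*

We answer these questions with one game, fixed before the algorithm is chosen. It contains compact regions that have no critical point but are locally almost indistinguishable from the neighborhood of the equilibrium set of a convex-concave game. The ability to find convex-concave equilibria is then exactly what keeps a method inside.

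### Contributions

- We construct this game for all $m,n\ge2$ (Theorem 3.4).
- We prove that it permanently traps all stable stationary methods (Theorem 5.1) and all sequences with bounded interval regret (Theorem 5.2). Trapping holds on open sets of initial points and of games.
- We prove that randomized methods of either kind need $\exp(cR/\log R)$ steps to leave a trap of diameter $O(R)$ (Theorem 5.3). In fixed dimension, grid search takes only polynomial time.
- We find an exact circular orbit in the trap for rotation-equivariant methods, and realize the trap in a Wasserstein GAN (Section 6).

## 2 Preliminaries

Throughout, $m,n\ge2$, $d=m+n$, $z=(\theta,\phi)$, and $F_V=(\nabla_\theta V,-\nabla_\phi V)$. A point is *critical* if $\nabla V=0$ there. We write $V^p=V(p+\cdot)$.

Let $\mathcal G$ be the set of $C^\infty$ payoffs with $\|\nabla^2V\|\le1$, taken modulo additive constants. Convergence in $\mathcal G$ means locally uniform convergence of every derivative of order at least one.

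Fix smooth convex functions $q,\omega:\mathbb R\to[0,\infty)$ with $q^{-1}(0)=\{0\}$ and $\omega^{-1}(0)=(-\infty,0]$. We require each derivative of order at least one to be bounded, and the first two to be bounded by $\sigma=1/(40d)$. For example, take $q(x)=\sigma(\sqrt{1+x^2}-1)$, and let $\omega''$ be a small bump that is positive exactly on $(0,1)$. For a vector $x$ of any length, put

$$Q(x)=\omega(x_1)+\sum_{i\ge2}q(x_i),\qquad\text{with }\omega(-\infty)=0 .$$

**Definition 2.1.** A *test game* is a payoff

$$M(\theta,\phi)=Q(O\theta+b)-Q(O'\phi+b'),$$

where $O,O'$ are orthogonal and the first entries of $b,b'$ may equal $-\infty$. Its duality gap is $\Gamma_M=Q(O\theta+b)+Q(O'\phi+b')$.

In a test game the players do not interact. Each faces a convex problem whose solutions form a line or a ray. The function $\Gamma_M$ is convex, $F_M=\nabla\Gamma_M$, and $|F_M|\le1/40$.

**Lemma 2.2.** Let $\kappa=\min\{q(1),q(-1),\omega(1)\}$. If $\Gamma_M(z)\ge h\ge0$, there is a point $y$ with $|y-z|\le d+h/\kappa$ and $\Gamma_M(y)\le\Gamma_M(z)-h$.

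*Proof.* Convexity gives $q(x)\ge\kappa(|x|-1)$ and $\omega(x)\ge\kappa(x-1)$. So the nearest zero of $\Gamma_M$ is within $d+\Gamma_M(z)/\kappa$ of $z$. Move the fraction $h/\Gamma_M(z)$ of the way towards it, or take $y=z$ if $h=0$. ∎

## 3 The spiral trap

### 3.1 Related algorithms

We first describe two classes of algorithms. The first contains rules that use neither a clock nor the absolute position.

**Definition 3.1.** Let $\mathcal M$ be a metric space whose closed balls are compact, and let $|\mu|$ denote the distance from a base point. A *stationary method* assigns to each $(V,\mu)\in\mathcal G\times\mathcal M$ a nonempty set $\mathcal A(V,\mu)\subset\mathbb R^d\times\mathcal M$. We require upper semicontinuity: if $(V_j,\mu_j)\to(V,\mu)$ and $x_j\in\mathcal A(V_j,\mu_j)$, then a subsequence of $x_j$ converges to a point of $\mathcal A(V,\mu)$.

A *run* on $V$ is a sequence satisfying

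$$(z_{t+1}-z_t,\ \mu_{t+1})\in\mathcal A(V^{z_t},\mu_t),\qquad t\ge0 .$$

The definition covers every continuous rule built from finitely many derivatives of any order, evaluated at continuously chosen offsets from the current point. The memory $\mu$ can hold momenta, past gradients, moment estimates and finite counters. Set values allow sign steps, ties and bounded noise.

**Definition 3.2.** A stationary method is *stable* if there is a constant $B$ such that every run on every test game has a time $t$ with $\Gamma_M(z_t)\le B$ and $|\mu_t|\le B$.

In particular, a method is stable if all its runs converge to equilibria on the convex-concave games in $\mathcal G$ that have equilibria, with the memory eventually in a fixed ball.

The second class imposes no continuity and no restriction on memory. It is a weak form of adaptive regret [7]. Write

$$g_t=F_V(z_t)/\max\{1,|F_V(z_t)|\}.$$

This clipping will be inactive in the traps we use.

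**Definition 3.3.** Let $S,B\ge0$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. A sequence $(z_t)$ has *bounded interval regret* if there are weights $\eta_t\in(0,1]$ such that $|z_{t+1}-z_t|\le S\eta_t$ and, for all $s<s'$ and all $y$,

$$\sum_{s\le t<s'}\eta_t\langle g_t,z_t-y\rangle\le\Phi(|y-z_s|)+B\sum_{s\le t<s'}\eta_t. \tag{1}$$

For example, expanding $|z_{t+1}-y|^2$ shows that $z_{t+1}=z_t-\eta_tg_t$ qualifies with $S=1$, $B=1/2$ and $\Phi(x)=x^2/2$, however the step sizes are chosen from the history.

### 3.2 Construction of the game

A stable method should stay near any surface that locally resembles the equilibrium set of a test game, even when the payoff is slightly tilted. The difficulty is to tilt the payoff without leaving a critical point, since on a closed surface it would attain a maximum.

We therefore use an annulus. The payoff rises beyond one rim, which stops the minimizer, and falls beyond the other, which stops the maximizer. It can then decrease all the way across.

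For this to resemble a test game, the first rim must face a $\theta$-direction and the second a $\phi$-direction. Moreover, every tangent plane must be nearly the product of a $\theta$-line and a $\phi$-line. We achieve this by spiralling slowly through the tori $|\theta|=r$, $|\phi|=\rho$, from $r\ll\rho$ to $r\gg\rho$.

**Theorem 3.4.** For every $0<\varepsilon\le1$ there are a game $V\in\mathcal G$, radii $R_k\to\infty$ and functions $G_k:\mathbb R^d\to[0,\infty]$ with the following properties, where

$$\ell_k=R_k/\log R_k,\qquad U_k=\{G_k\le\ell_k\}.$$

**(i)** Everywhere, $\|\nabla^2V\|\le3/4$, $\nabla^2_{\theta\theta}V\succeq-\varepsilon I$ and $\nabla^2_{\phi\phi}V\preceq\varepsilon I$.

**(ii)** The origin is the only critical point of $V$, and it is a strict global Nash equilibrium.

**(iii)** The set $U_k$ is compact, lies in $\{|z|\le3R_k\}$ and contains a zero of $G_k$. On it, $|\nabla V|\ge1/\log R_k$. The function $\min\{G_k,\ell_k\}$ is 1-Lipschitz on $\mathbb R^d$.

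**(iv)** Each $p\in U_k$ has a test game $M_p$ with $\Gamma_{M_p}(0)=G_k(p)$. As $k\to\infty$, the function $G_k(p+\cdot)-\Gamma_{M_p}$ and every derivative of order at least one of $V^p-M_p$ tend to zero uniformly on compact sets, uniformly in $p\in U_k$.

*Proof.* We modify the convex-concave game

$$V_0=\tfrac12\sqrt{1+|\theta|^2}-\tfrac12\sqrt{1+|\phi|^2}$$

inside a sequence of disjoint tubes. Fix $k$ and put $a=\varepsilon/(20k)$. The radius $R=R_k$ is chosen last, subject to finitely many largeness conditions. Constants in $O_a(\cdot)$ do not depend on $R$.

**Step 1: The tube.** Write $w=(u_2,\dots,u_m,v_2,\dots,v_n)$ and let

$$D=\Big\{(\tau,w):\ \frac{\tau^2}{(1+a/2)^2}+\frac{|w|^2}{a^4}<1\Big\}.$$

Map $D\times(\mathbb R/2\pi\mathbb Z)$ into $\mathbb R^d$ by

$$\begin{aligned}\theta_1+\mathrm i\theta_2&=re^{\mathrm i(\psi+\tau/a^2)},&r&=1+a+\tau+u_2,\\ \phi_1+\mathrm i\phi_2&=\rho e^{\mathrm i\psi},&\rho&=1+a-\tau+v_2,\end{aligned}$$

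with $\theta_i=u_i$ and $\phi_j=v_j$ for $i,j\ge3$. Here $a/3\le r,\rho\le3$ and $r+\rho\ge2$.

Two preimages of one point satisfy $\tau-\tau'\in2\pi a^2\mathbb Z$ and $|\tau-\tau'|=|u_2-u_2'|<2a^2$, so they coincide. Locally, $\tau/a^2$ is the difference of the two polar angles, so the inverse is smooth. The map is therefore a diffeomorphism onto an open set $\Omega\subset\{1\le|z|\le3\}$.

Define the two rim coordinates

$$u_1=-(1+\tau)/a,\qquad v_1=(\tau-1)/a .$$

Both are less than $1/2$ on $D$.

Let $e_1,e_2$ be the clockwise and the radial unit vectors in the $(\theta_1,\theta_2)$-plane, and let $e_3,\dots,e_m$ be the remaining coordinate vectors. Define $e_1',\dots,e_n'$ in the same way for $\phi$. On $\Omega$,

$$\nabla u_1=-\nabla v_1=\frac ar e_1-\frac a\rho e_1',\qquad \nabla\tau=-a\nabla u_1,\qquad \nabla u_2=e_2-\nabla\tau,\qquad \nabla v_2=e_2'+\nabla\tau. \tag{2}$$

Thus $|\nabla u_i|^2,|\nabla v_j|^2\le18$ for all $i,j$, and $|\nabla\tau|\le5a$.

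**Step 2: Reversing the background.** Along the tube $V_0$ increases with $\tau$, whereas we need a decreasing payoff.

Rescale the axes of $D$ to make it the unit ball, and choose $(1+a/2)^{-1}<c_1<c_2<1$. Rotate the $(\tau,u_2)$-plane through an angle that depends smoothly on the distance from the center, equals $\pi$ up to distance $c_1$, and vanishes beyond $c_2$. Keeping $\psi$ fixed and extending by the identity gives a diffeomorphism $\Psi$ of $\mathbb R^d$. On $D'=c_1D$, which contains $[-1,1]\times\{0\}$, it changes the signs of $\tau$ and $u_2$.

From now on, the coordinates of $z\in R\Omega$ are those of $z/R$, while $\nabla u_i,\nabla v_j$ still denote the vectors in (2). Put

$$W(z)=V_0(R\Psi(z/R)).$$

The only critical point of $W$ is the origin. Since $|\theta|,|\phi|\ge aR/3$ on $R\Omega$, the derivatives of $W$ of order $j$ are $O_a(R^{1-j})$ there. Over $D'$,

$$2W=\Big(1+R^2\tilde r^2+R^2\sum_{i\ge3}u_i^2\Big)^{1/2}-\Big(1+R^2\tilde\rho^2+R^2\sum_{j\ge3}v_j^2\Big)^{1/2},$$

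where $\tilde r=1+a-\tau-u_2$ and $\tilde\rho=1+a+\tau+v_2$. Both numbers are positive, and one is at least 1. Hence, over $D'$ and for $R\ge2$,

$$\partial_\tau W\le-\frac R4,\qquad |\nabla W|\le5d,\qquad W\ge\frac R2\ \text{ if }\tau\le-1,\qquad W\le-\frac R2\ \text{ if }\tau\ge1. \tag{3}$$

**Step 3: The payoff.** Choose a smooth cutoff $\chi=\chi_1(\tau)\chi_2(w)$ with factors in $[0,1]$, compactly supported in $D'$ and equal to 1 near $[-1,1]\times\{0\}$. Take $\chi_1$ nondecreasing for $\tau\le0$ and nonincreasing for $\tau\ge0$. On $R\Omega$, set

$$P=Q(Ru)-Q(Rv),\qquad G_k=Q(Ru)+Q(Rv),$$

$$V=\big(1-(1-a)\chi\big)W+\chi P. \tag{4}$$

Note that $|P|\le d\sigma R/2=R/80$. Put $G_k=\infty$ outside $R\Omega$.

The function $V-V_0$ has compact support in the tube. Requiring $R_k>3R_{k-1}$ makes the tubes disjoint, so setting $V=V_0$ outside them defines a smooth game.

**Step 4: Critical points.** Over $D'$,

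$$\partial_\tau V=\big(1-(1-a)\chi\big)\partial_\tau W+\chi\,\partial_\tau P+(\partial_\tau\chi)\big(P-(1-a)W\big).$$

The first term is at most $-aR/4$. The second is nonpositive, because

$$\partial_\tau P=-\frac Ra\big(\omega'(Ru_1)+\omega'(Rv_1)\big).$$

The third vanishes for $|\tau|\le1$. For $|\tau|>1$ it is nonpositive, by (3), the bound on $P$ and the monotonicity of $\chi_1$. Since $|\partial_\tau z|\le4R/a^2$, we obtain

$$|\nabla V|\ge a^3/16\qquad\text{over }D'. \tag{5}$$

In the rest of the tube, $V$ agrees locally with $W$. So the origin is the only critical point. The tubes avoid $\{\theta=0\}$ and $\{\phi=0\}$, whence $V(0,\phi)<V(0,0)<V(\theta,0)$ for nonzero $\theta,\phi$. This proves (ii).

**Step 5: The Hessian.** On the tube, $W$ and $P$ are $O(R)$ with gradients $O_a(1)$, and the derivatives of $\chi$ of order $j$ are $O_a(R^{-j})$. Therefore $\nabla^2V=\chi K+O_a(1/R)$, where

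$$K=\sum_i\partial_i^2Q(Ru)\,\nabla u_i\nabla u_i^{\mathrm T}-\sum_j\partial_j^2Q(Rv)\,\nabla v_j\nabla v_j^{\mathrm T}.$$

We have $\|K\|\le18d\sigma<1/2$.

Only $v_1$ and $v_2$ contribute negatively to the $\theta\theta$-block. By (2), $|\nabla_\theta v_2|\le3a$. The $v_1$-term is present only when $\tau>1$, and then $r\ge1$ and $|\nabla_\theta v_1|\le a$. Hence $K_{\theta\theta}\succeq-a^2I$, and likewise $K_{\phi\phi}\preceq a^2I$. Take $R$ so large that the error term has norm at most $a$. Since $V_0$ is convex-concave with Hessian norm at most $1/2$, this proves (i).

**Step 6: The sets $U_k$.** On $U_k$, the numbers $u_1,v_1$ and the absolute values of the entries of $w$ are at most

$$\delta=(1+\ell_k/\kappa)/R,$$

which tends to zero as $R\to\infty$. Thus $U_k/R$ shrinks to the compact annulus $\{|\tau|\le1,\ w=0\}$, over which $G_k=0$.

For large $R$, the set $U_k$ is therefore compact, and its closed $k$-neighborhood lies in the interior of $\{\chi=1\}$. We also require $\delta\le a$, $R\ge5k/a$ and $\log R\ge16/a^3$. In the tube, $|\nabla G_k|\le\sqrt{18}\,d\sigma<1$. Together with (5), this proves (iii).

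**Step 7: The local model.** For $p\in U_k$, let $O,O'$ have rows $e_i(p),e_j'(p)$, and define

$$M_p(\theta,\phi)=Q(Ru(p)+O\theta)-Q(Rv(p)+O'\phi).$$

On the ball $|z|\le k$ we have $V^p=aW^p+P^p$. Take $R$ so large that, on this ball and for all $p\in U_k$:

- the derivatives of $W^p$ of orders $2,\dots,k$ are at most $1/k$;
- each function $Ru_i(p+\cdot)$ and $Rv_j(p+\cdot)$ is within $1/k$ of its affine Taylor polynomial in the $C^k$ norm.

By (3), the derivatives of $aW^p$ then tend to zero as $k\to\infty$. For $i,j\ge2$, the slopes $\nabla u_i,\nabla v_j$ are within $5a$ of $e_i,e_j'$.

It remains to compare the rim terms. If $Ru_1(p)\le-5k$, the $u_1$-terms of both $P^p$ and $M_p$ vanish on the ball. Otherwise $|u_1(p)|\le a$. Since $r=a-au_1+u_2$, we then have $|r/a-1|\le2a$ and $\rho\ge1$ at $p$. By (2), $|\nabla u_1-e_1|\le5a$ there. The same argument applies to $v_1$.

So each argument of $q$ or $\omega$ that matters differs from its counterpart in $M_p$ by a function tending to zero, with all derivatives, on compact sets. This holds uniformly in $p$. All derivatives of $q$ and $\omega$ of order at least one are bounded, and (iv) follows. ∎

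## 4 Two illustrative examples

### 4.1 A stable method: PCAA

With $F=F_V$, the algorithm of [13] is

$$z^+=z-\alpha F(z)-\beta\big(F(z-\gamma F(z))-F(z)\big).$$

Assume $|\beta\gamma|<\alpha\le1$. This includes GDA and the extragradient method with step size below 1.

On a test game, each coordinate $x$ of $O\theta+b$ or $O'\phi+b'$ evolves separately. By the mean value theorem,

$$x^+=x-\big(\alpha-\beta\gamma f''(\tilde x)\big)f'(x),\qquad f\in\{q,\omega\}.$$

This is gradient descent on a $\sigma$-smooth convex function with steps in $[\alpha-|\beta\gamma|,2]$. Hence the gap tends to zero, and PCAA is stable.

On any game in $\mathcal G$, we also have $|z^+-z|\ge(\alpha-|\beta\gamma|)|F(z)|$. So PCAA rests only at critical points.

The choice $\alpha=0<\beta\gamma$ gives the best bilinear rate in [13]. By the coordinate formula, it never decreases the gap of a test game, so it already fails in the convex-concave case.

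### 4.2 An unstable method: the global Newton flow

The flow of Branin [2] and Smale [18] is

$$\dot z=-\operatorname{adj}(DF)\,F.$$

Its time-one map is a stationary method without memory. Since $\dot F=-\det(DF)F$, it converges exponentially on every strongly convex-strongly concave game.

By the Piola identity, $|F|^{-d}\operatorname{adj}(DF)F$ is divergence free where $F\ne0$. The flow thus preserves the measure $|F|^{-d}dz$. It cannot map $\{G_k\le C+1\}$ into $\{G_k\le C\}$ when $0\le C\le\ell_k-1$, so the attraction proved in Theorem 5.1 below fails for it.

Consequently, stability cannot be replaced by convergence on strongly convex-strongly concave games. On a test game with a plane of equilibria, $\operatorname{adj}(DF)=0$ and this flow does not move.

## 5 Trapping of the last iterate

From now on, $V$ is the game of Theorem 3.4. We first answer Q1, by a compactness argument of the kind used for persistence of attractors [3]. Put

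$$H_k(z,\mu)=\max\{G_k(z),|\mu|\}.$$

**Theorem 5.1.** Every stable stationary method has a constant $C_0$ with the following property. For each $C$ there are $T,C',k_0$ such that, for $k\ge k_0$, every run on $V$ with $H_k(z_0,\mu_0)\le C$ satisfies

$$H_k(z_t,\mu_t)\le C'\le\ell_k\quad(t\ge0),\qquad H_k(z_t,\mu_t)\le C_0\quad(t\ge T).$$

In particular, $z_t\in U_k$ and $|\nabla V(z_t)|\ge1/\log R_k$ for all $t$.

*Proof.* Let $B$ be the stability constant. We may assume $C\ge B+1$.

Consider $k_j\to\infty$ and runs $(z_t^j,\mu_t^j)$ on $V$ with $H_{k_j}(z_0^j,\mu_0^j)\le C$. Put $p_j=z_0^j$, which lies in $U_{k_j}$ for large $j$. Since $\Gamma_{M_{p_j}}(0)\le C$, the offsets of $M_{p_j}$ are bounded, except that their first entries may tend to $-\infty$. Along a subsequence, these games and their gaps converge to a test game $M$ and its gap, and $\mu_0^j$ converges. By (iv), $V^{p_j}\to M$.

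Whenever $z_t^j-p_j\to z_t$, we have $V^{z_t^j}\to M^{z_t}$. Upper semicontinuity, induction on $t$ and a diagonal subsequence therefore give a run $(z_t,\mu_t)$ on $M$ with

$$H_{k_j}(z_t^j,\mu_t^j)\to\max\{\Gamma_M(z_t),|\mu_t|\}\qquad\text{for every }t. \tag{6}$$

We draw two conclusions.

First, there is a $T$ such that, for all large $k$, every run starting in $\{H_k\le C\}$ visits $\{H_k\le B+1\}$ at a time in $[1,T]$. Otherwise choose $k_j\ge j$ and runs that avoid this set during $[1,j]$. By (6), the limit run, started at time 1, contradicts stability.

Second, there is a $C'$ that bounds $H_k$ during $[0,T]$ on all such runs, for all large $k$. Otherwise choose $k_j\ge j$ and runs on which this maximum exceeds $j$. This contradicts the finiteness of the limits in (6).

Restarting at each visit gives $H_k\le C'$ for all time. Finally, let $C_0$ be the constant $C'$ obtained for $C=B+1$. It bounds $H_k$ from the first visit on. ∎

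Next, we answer Q2.

**Theorem 5.2.** For all $C,S,B,\Phi$ there is a $k_0$ such that, for $k\ge k_0$, every sequence with bounded interval regret on $V$ and $G_k(z_0)\le C$ stays in $U_k$ forever.

*Proof.* Assume $C\ge B+2$. Put $\varrho=d+C/\kappa$ and $T=\Phi(\varrho)+B+3$.

Suppose $G_k(z_s)\le C$. Let $s'$ be the first index for which $\Lambda=\sum_{s\le t<s'}\eta_t\ge T$. Up to time $s'$, or forever if there is no such index, the iterates stay within $S(T+1)$ of $z_s$. By (iii), they lie in $U_k$ once $\ell_k>C+S(T+1)$. It is therefore enough to find, when $s'$ exists, a time $t\in(s,s')$ with $G_k(z_t)\le B+2$, and then repeat.

Let $\Gamma=\Gamma_{M_{z_s}}(\cdot-z_s)$. By Lemma 2.2, it has a zero $y$ within $\varrho$ of $z_s$. Convexity gives $\Gamma(z_t)\le\langle\nabla\Gamma(z_t),z_t-y\rangle$. For large $k$, property (iv) turns this into

$$G_k(z_t)\le\langle g_t,z_t-y\rangle+1\qquad(s\le t<s').$$

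By (1),

$$\sum_{s\le t<s'}\eta_tG_k(z_t)\le\Phi(\varrho)+(B+1)\Lambda .$$

If the required time did not exist, the left side would be at least $(B+2)(\Lambda-1)$. This would give $\Lambda\le\Phi(\varrho)+B+2<T$, a contradiction. ∎

Gaussian noise eventually leaves any compact set, so Q3 is a question about time. We consider random versions of both classes.

**(A) Random stationary methods.** The space $\mathcal M$ is compact, and

$$(z_{t+1}-z_t,\ \mu_{t+1})=\mathcal A(V^{z_t},\mu_t,\xi_t)$$

with i.i.d. seeds $\xi_t$. The map $\mathcal A$ is measurable, and continuous in its first two arguments. Its step has length at most $S(\xi)$, where $\mathbb Ee^{\lambda S(\xi)}\le2$ for some $\lambda>0$. There are $B$ and $T\ge1$ such that, on every test game and from every state with $\Gamma_M(z_0)\ge B$,

$$\mathbb E\,\Gamma_M(z_T)\le\Gamma_M(z_0)-1 .$$

**(B) Bounded expected interval regret.** The process $(z_t)$ is adapted to a filtration $(\mathcal F_t)$, and $\mathbb E[e^{\lambda|z_{t+1}-z_t|}\mid\mathcal F_t]\le2$ for some $\lambda>0$. With $B,\Phi$ as in Definition 3.3,

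$$\mathbb E\Big[\sum_{s\le t<s'}\langle g_t,z_t-y\rangle\,\Big|\,\mathcal F_s\Big]\le\Phi(|y-z_s|)+B(s'-s)$$

for all $s<s'$ and all $\mathcal F_s$-measurable $y$ with $|y-z_s|$ bounded.

For example, $z_{t+1}=z_t-\eta(g_t+\xi_t)$ satisfies (B) for every $\eta>0$ and for independent centered Gaussian noise of any fixed covariance.

**Theorem 5.3.** Under (A) or (B), there are $c>0$ and $k_0$, independent of the initial state, such that $k\ge k_0$ and $G_k(z_0)\le\ell_k/4$ imply

$$\mathbb P\big(z_t\in U_k\text{ for all }t\le e^{c\ell_k}\big)\ge1-e^{-c\ell_k}.$$

*Proof.* Write $\ell=\ell_k$ and $Y_t=\min\{G_k(z_t),\ell\}$. Under (A), use the filtration of the seeds. We first find $h$, $T$ and probability weights $\pi_1,\dots,\pi_T$ such that, for large $k$,

$$\sum_{i=1}^T\pi_i\,\mathbb E[Y_{s+i}-Y_s\mid\mathcal F_s]\le-\tfrac12\qquad\text{whenever }h\le Y_s\le\ell/2. \tag{7}$$

*Case (A).* Take $h=B$ and $\pi_T=1$. Suppose (7) fails at states $(p_j,\mu_j)$ with $k_j\to\infty$. By the Arzelà–Ascoli theorem, we may assume that $M_{p_j}$ converges in $\mathcal G$, that $\Gamma_{M_{p_j}}-\Gamma_{M_{p_j}}(0)$ converges locally uniformly, and that $\mu_j$ converges. By (iv), $V^{p_j}$ has the same limit as $M_{p_j}$.

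Run the method from $(0,\mu_j)$ on these two games with the same seeds. By continuity, the two displacements after $T$ steps have a common limit. By (iv), so do the increments of $Y$ and of $\Gamma_{M_{p_j}}$. Both increments are dominated by $\sum_{i<T}S(\xi_i)$, so their expectations have a common limit. But one exceeds $-1/2$ and the other is at most $-1$, a contradiction.

*Case (B).* Take $h=B+3$, $\varrho=d+h/\kappa$, a positive integer $T\ge\Phi(\varrho)$, and $\pi_i=1/T$. Let $\Gamma=\Gamma_{M_{z_s}}(\cdot-z_s)$, and let $y$ be the point constructed in Lemma 2.2. It is measurable in $z_s$, and $|y-z_s|\le\varrho$. By convexity,

$$\Gamma(z_t)-\Gamma(z_s)+h\le\langle\nabla\Gamma(z_t),z_t-y\rangle .$$

Replace $\Gamma(z_t)-\Gamma(z_s)$ by $Y_t-Y_s$, and $\nabla\Gamma(z_t)$ by $g_t$. The error is at most $4|z_t-z_s|+2\varrho$. By (iv), it tends to zero uniformly when $|z_t-z_s|$ is bounded. The exponential moment bound therefore makes its conditional expectation at most 1 for $s\le t\le s+T$ and large $k$. Summing over these times gives

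$$\sum_{i=1}^T\mathbb E[Y_{s+i}-Y_s\mid\mathcal F_s]\le\Phi(\varrho)-2(T+1)\le-T,$$

which proves (7).

We finish with the drift argument of Hajek [6]. Let $t_0=0$, and let the increments $t_{j+1}-t_j$ be i.i.d. with law $\pi$, independent of the process. Write $\mathbb E_j$ for expectation conditional on $t_0,\dots,t_j$ and the history up to $t_j$. Let $X_j$ be the total length of the $T$ steps after $t_j$. Then

$$\mathbb E_je^{\lambda X_j}\le2^T,\qquad |Y_{t_{j+1}}-Y_{t_j}|\le X_j.$$

By (7) and $e^x\le1+x+x^2e^{|x|}$, there is a $\nu\in(0,\lambda/2]$, independent of $k$, such that

$$\mathbb E_je^{\nu Y_{t_{j+1}}}\le e^{\nu Y_{t_j}}\qquad\text{when }h\le Y_{t_j}\le\ell/2 .$$

When $Y_{t_j}<h$, the left side is at most $A=2^Te^{\nu h}$. Stop at the first $j$ with $Y_{t_j}>\ell/2$. Markov's inequality gives

$$\mathbb P\Big(\max_{j\le J}Y_{t_j}>\ell/2\Big)\le(e^{\nu\ell/4}+AJ)\,e^{-\nu\ell/2}.$$

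Also,

$$\mathbb P\Big(\max_{j<J}X_j\ge\ell/2\Big)\le2^TJe^{-\nu\ell/2}.$$

Outside these two events, $Y_t<\ell$ for all $t\le J$. Take $J=\lceil e^{\nu\ell/4}\rceil$ and $c=\nu/5$. ∎

**Remark 5.4.** Random initialization does not help. For large $k$, the set $\{G_k\le C\}$ contains a ball of radius $C$. Given a method as above and any distribution of initial states, a translate of $V$ therefore traps it with probability arbitrarily close to one.

**Remark 5.5.** Genericity does not help either. Let $\widetilde V\in\mathcal G$ have derivatives of orders $1,\dots,k$ within $1/(2\log R_k)$ of those of $V$ on the $k$-neighborhood of $U_k$. Then $\widetilde V$ has no critical point in $U_k$, and (iv) holds uniformly over all such perturbations. The three proofs apply unchanged. Unlike the obstructions in [14, 19], the failure thus occurs on an open set of starting points, and it persists on an open set of games.

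**Remark 5.6.** Starting from $U_k$, a grid search over a ball of radius $3R_k$ finds a point with $|\nabla V|<1/\log R_k$ in $O((R_k\log R_k)^d)$ queries. The methods of Theorem 5.3 need $\exp(cR_k/\log R_k)$ steps to reach such a point, already for $d=4$. This obstruction is therefore different from the query bound of [1]. It also shows that some restriction on the algorithm is necessary.

## 6 Applications of the spiral trap

### 6.1 Uniform circular motion

Let $\mathrm{Rot}_\vartheta$ rotate the $(\theta_1,\theta_2)$-plane and the $(\phi_1,\phi_2)$-plane through the same angle $\vartheta$. In the tubes it only shifts $\psi$, so it preserves $V$ and $G_k$.

Call a single-valued stationary method with $\mathcal M=\mathbb R^N$ *equivariant* if the circle has a continuous orthogonal action on $\mathcal M$ such that rotating a run on $V$ gives another run. We use the following finite-dimensional case of Horn's theorem.

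**Lemma 6.1** (See [8]). Let $S_0\subset S_1\subset S_2$ be nonempty convex subsets of a Euclidean space $E$, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $f:S_2\to E$ be continuous. Suppose that $f^j(S_1)\subset S_2$ for $1\le j\le T$ and that $f^T(S_1)\cup f^{T+1}(S_1)\subset S_0$. Then $f$ has a fixed point in $S_0$.

**Corollary 6.2.** Suppose a stable stationary method has no run on $V$ whose position is constant and noncritical. Then the positions of every run trapped in Theorem 5.1 are bounded and do not converge. If the method is also equivariant, then for all large $k$ it has a run in $U_k$ of the form

$$z_t=\mathrm{Rot}_{t\vartheta}z_0,\qquad \vartheta\notin2\pi\mathbb Z .$$

Both conclusions hold for PCAA with $|\beta\gamma|<\alpha\le1$.

*Proof.* Suppose a trapped run has $z_t\to z^*\in U_k$. Its memory is bounded, so a diagonal subsequence of its time shifts converges to a run with constant position $z^*$. This is excluded.

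For the second claim, identify the states having $\psi=0$ with their coordinates $(\tau,w,\mu)$. In these coordinates $H_k$ is convex, because $u$ and $v$ are affine in $(\tau,w)$. Let $f$ perform one step and then rotate back to $\psi=0$.

Apply Theorem 5.1 with $C=C_0+1$, and take

$$S_0=\{H_k\le C_0\},\qquad S_1=\{H_k<C_0+1\},\qquad S_2=\{H_k\le C'\},$$

where we may assume $C'\ge C$. A second application, with $C'$ in place of $C$, shows that one step from $S_2$ stays in the tube. Hence $f$ is defined and continuous on $S_2$.

By equivariance, the iterates of $f$ are rotations of the states of a run. So Lemma 6.1 applies. A fixed point of $f$ is a state on which one step acts as a rotation. Its angle is nonzero because $U_k$ contains no critical point.

Finally, PCAA has no memory and commutes with rotations, and Section 4.1 verified the other hypotheses. ∎

For PCAA, replacing $V$ by $L^2V(\cdot/L)$ multiplies the runs and the gradients by $L$ and preserves (i) and (ii). The gradient in its trap can thus be made as large as we wish.

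### 6.2 A Wasserstein GAN

Keep only the $k$-th modification of $V_0$, which is smooth and compactly supported. It can be approximated in $C^{k+2}(\mathbb R^d)$ by finite sums of products of a function of $\phi$ and a function of $\theta$. The game $V_0$ is itself such a sum. Hence Remark 5.5 applies to a payoff

$$\widetilde V(\theta,\phi)=\langle A(\phi),E(\theta)\rangle,$$

where $A,E$ are smooth maps into some $\mathbb R^N$.

Take standard Gaussian data and noise, the discriminator $x\mapsto\langle A(\phi),x\rangle$, and the generator $\xi\mapsto\xi-E(\theta)$. The resulting Wasserstein GAN loss is exactly $\widetilde V$. So the trap occurs in the Gaussian mean example of [4, 13] once the two networks are parametrized nonlinearly.

## 7 Conclusion

This paper gave a negative answer, for two broad classes of algorithms, to the question of eliminating limit cycling by optimization techniques. We first built a nearly convex-concave game with regions that imitate sets of equilibria but contain no critical point. Then, we proved that stability on convex-concave games, or bounded interval regret, keeps an algorithm in these regions forever, and keeps its randomized version there for a nearly exponential time. Finally, we found uniform circular motions of PCAA inside them.

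Nevertheless, some questions remain. The construction needs two variables for each player, and we do not know whether a universal trap exists when one player has a single variable. The trap that captures a method, and hence the lower bound on its gradient, depends on that method. We also do not prove that the circular orbit is itself attracting, or that such traps occur in standard GAN architectures.
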